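# Sequential M-Best-Diverse Labelings as an Approximation of the Joint Problem: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the question of how much is lost when $M$ diverse low-energy labelings of a graphical model are inferred one after another, by the DivMBest method of Batra et al., instead of jointly. We measure a tuple of labelings by its gain in the joint objective over $M$ copies of the MAP-labeling. Our main result determines the worst-case ratio of the sequential to the optimal gain, for Hamming diversity and every finite family of potentials. Only three values occur. The ratio is $1$ if the potentials split into unary terms, $1/2$ if they do not but are submodular for some order of the labels, and $1/M$ otherwise. We also bound the number of additional labelings that make up for the loss. For binary submodular energies one is enough. For arbitrary energies $M/4+O(\sqrt M)$ are enough, and $M/4$ can be necessary. Finally, no algorithm that accesses an arbitrary energy through subexponentially many calls of a MAP-solver can improve on the ratio $1/M$.

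## 1 Introduction

Many applications of graphical models require several substantially different labelings of low energy. The DivMBest method [1] produces them sequentially: each new labeling minimizes the energy minus a reward for its distance to the previous ones. Kirillov et al. [8] observed that this is a greedy algorithm for a single joint objective, and proposed to optimize that objective directly. For binary submodular energies, Kirillov, Shekhovtsov, Rother and Savchynskyy [10] obtained the joint optimum from $M$ independent minimizations. In their experiments it is more accurate than the output of DivMBest, which they describe as an approximate solution.

In this work we ask how approximate it is. To our knowledge the question has only been studied experimentally. It turns out that submodularity, which [9, 10] use to make the joint problem tractable, is exactly the condition under which the greedy method has a constant approximation ratio.

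**Related work**

Maximizing a sum of pairwise distances is the *max-sum dispersion* problem. Ravi et al. [15] proved the ratio $1/4$ for the greedy algorithm in metric spaces. Birnbaum and Goldman [2] improved it to $1/2$ and also analyzed steps that add several points at once. Borodin et al. [3] added a non-negative quality term and obtained $1/2$ with a reweighted greedy rule. For distances of negative type, Cevallos et al. [4] showed that local search loses only an $O(1/M)$ fraction of the diversity term. When applied to energies, these guarantees permit an error proportional to the whole diversity reward. Such an error can exceed the gain, because most of the reward may be spent on energy.

Prasad et al. [14] obtain the ratio $1-1/e$ for diversity measures that are monotone submodular functions of the list of labelings. The sum of Hamming distances is not of this kind. Ozkan et al. [13] identify DivMBest with herding and describe its label frequencies as $M\to\infty$, without a comparison to the joint optimum. The works [5, 7] give exact algorithms for diverse solutions of problems with a lattice structure.

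We use several known ideas: nested optimal tuples [9], linearity of the binary Hamming diversity on such tuples [10], the negative type inequality as in [4], and comparison of iterates with each other as in the analysis of subgradient methods [16]. Guarantees that treat reward and cost separately are familiar from submodular maximization [6]. Our classification relies on a structure theorem of Kolmogorov and Živný [12].

**Contribution**

- We find the exact approximation ratio of DivMBest for every $M$ and every finite family of potentials (Theorem 1).
- We bound the number of sequential labelings needed to reach the joint optimum for $M$ labelings. The bound is exact for binary submodular energies (Theorem 2) and asymptotically exact for all non-submodular families (Theorem 3).
- We show that, for arbitrary energies, DivMBest has the best possible ratio among efficient algorithms that use a MAP-solver as a black box (Theorem 4).

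| Energies | Worst-case ratio | Labelings needed to reach the joint optimum |
|---|---|---|
| unary | $1$ | $M$ |
| binary submodular | $1/2$ | $M+1$ |
| multilabel submodular | $1/2$ | between $\frac{41}{40}M-O(1)$ and $\frac54M+O(\sqrt M)$ |
| any other family, e.g. Potts with 3 labels | $1/M$ | $\frac54M+O(\sqrt M)$ |

## 2 Background and Problem Definition

**Energy Minimization** Let $\mathcal V$ be a finite set of nodes and $L$ a finite set of labels. An *energy* is a function $E\colon L^{\mathcal V}\to\mathbb R$, and its minimizers are the *MAP-labelings*. The energy is *binary* if $|L|=2$. Given a total order of the labels in each node, it is *submodular* if
$$E(x\wedge y)+E(x\vee y)\le E(x)+E(y)$$
for all $x,y$, where $\wedge$ and $\vee$ act node-wise. We write $d(x,y)$ for the Hamming distance.

**Joint and Sequential Problems** Let $M\ge2$ and $\lambda>0$. The joint problem [8] is to minimize
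$$\sum_{i=1}^M E(x^i)-\lambda\sum_{i<j}d(x^i,x^j).\tag{1}$$
DivMBest [1] computes, for $j=1,2,\dots$,
$$y^j\in\arg\min_y\Big[E(y)-\lambda\sum_{k<j}d(y^k,y)\Big].\tag{2}$$
We assume that each step (2) is solved exactly. All results hold for every way of breaking ties.

**Gain** Adding a constant to $E$ changes neither problem, so an approximation ratio needs a reference point. We take $M$ copies of a MAP-labeling. After shifting and scaling $E$ we assume throughout that
$$\min E=0,\qquad\lambda=1.$$
The *gain* of a tuple over the reference point is then
$$D-C,\qquad\text{where}\quad D=\sum_{i<j}d(x^i,x^j),\quad C=\sum_iE(x^i).\tag{3}$$
Let $\mathrm{OPT}_M$ be the largest gain of an $M$-tuple, and let $\mathrm{SEQ}_N$ be the gain of $(y^1,\dots,y^N)$. A ratio proved for the gain remains valid when a non-negative constant is added to it. It therefore also covers formulations in which the energy is turned into a non-negative score.

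We have $\mathrm{SEQ}_N=u_1+\dots+u_N$, where
$$u_j=\max_y\Big[\sum_{k<j}d(y^k,y)-E(y)\Big]\tag{4}$$
and the maximum is attained at $y^j$. Since $E(y^1)=0$, it holds that $u_1=0$ and $u_j\ge0$. Hence $\mathrm{SEQ}_N$ is non-decreasing in $N$. Appending a MAP-labeling to a tuple shows that $\mathrm{OPT}_M$ is non-decreasing in $M$.

**Families of Potentials** A *family* is a finite set $\Gamma$ of functions $L^k\to\mathbb Q$, possibly of different arities $k$. A *$\Gamma$-energy* is a non-negative combination of members of $\Gamma$ applied to tuples of nodes, plus arbitrary unary potentials. We call $\Gamma$ *separable* if each member is a sum of unary functions. We call it *submodular* if some total order of $L$ makes all members submodular. Let $\alpha_M(\Gamma)$ be the infimum of $\mathrm{SEQ}_M/\mathrm{OPT}_M$ over all $\Gamma$-energies with $\mathrm{OPT}_M>0$.

The following is the only result that we use without proof.

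**Fact 1** ([12, Theorem 9(b), proof of Corollary 13, and footnote 2]; see also [11]). *If $\Gamma$ is not submodular, there are labels $a\ne b$ and a $\Gamma$-energy $\Theta(s,t,z)$, with two distinguished variables $s,t$ and a vector $z$ of auxiliary variables, such that $f(s,t)=\min_z\Theta(s,t,z)$ satisfies*
$$f(a,a)+f(b,b)>f(a,b)+f(b,a).$$

## 3 DivMBest as an Approximation Algorithm

Our main result is the following classification.

**Theorem 1.** *For every family $\Gamma$ and every $M\ge2$,*
$$\alpha_M(\Gamma)=\begin{cases}1,&\text{if $\Gamma$ is separable,}\\ 1/2,&\text{if $\Gamma$ is submodular but not separable,}\\ 1/M,&\text{if $\Gamma$ is not submodular.}\end{cases}$$
*Moreover, $\mathrm{SEQ}_M\ge\mathrm{OPT}_M/2$ for every submodular energy, and $\mathrm{SEQ}_M\ge\mathrm{OPT}_M/M$ for every energy.*

The constant $1/2$ does not depend on the number of labels or on the order of the potentials. The Potts potential is submodular for two labels. For labels $a<b<c$ it violates submodularity on the pair $(a,c)$, $(b,b)$. Its ratio therefore drops from $1/2$ to $1/M$ when a third label is added.

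In the setting of [10] a stronger statement holds: the sequential method is at most half a labeling behind the joint one.

**Theorem 2.** *For every binary submodular energy,*
$$\mathrm{SEQ}_M\ge\tfrac12\left(\mathrm{OPT}_M+\mathrm{OPT}_{M-1}\right).\tag{5}$$
*In particular, $\mathrm{SEQ}_{M+1}\ge\mathrm{OPT}_M$. For every $M\ge 2$, equality in (5) is attained by an energy with $\mathrm{SEQ}_M<\mathrm{OPT}_M$.*

For general energies the ratio is only $1/M$. Nevertheless, about 25% more labelings always close the gap.

**Theorem 3.** *Let $E$ be any energy, and let $D$ and $C$ be given by (3) for any $M$-tuple. Then for all $N\ge1$,*
$$\mathrm{SEQ}_N\ge\left(\frac{N-\sqrt M-1}{M}-\frac14\right)D-C.\tag{6}$$
*Hence $\mathrm{SEQ}_N\ge\mathrm{OPT}_M$ whenever $N\ge\frac54M+\sqrt M+1$. Conversely, if $N<\frac54M$ and $\Gamma$ is not submodular, some $\Gamma$-energy has $\mathrm{SEQ}_N<\mathrm{OPT}_M$.*

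For $N=M$, inequality (6) reads $\mathrm{SEQ}_M\ge(\frac34-o(1))D-C$. Asymptotically, DivMBest thus loses at most a quarter of the diversity reward of the joint optimum. Example 1 shows that the constant $3/4$ cannot be increased.

The proofs are given in the supplement. They use the worst-case instances of Section 5.

## 4 Algorithmic Consequences

**Two Labelings at a Time** Consider the variant of DivMBest that repeatedly appends a *pair* of labelings with the largest increase of the gain. It starts from the empty tuple if $M$ is even, and from a MAP-labeling if $M$ is odd. The proof of Theorem 2 gives the following.

**Corollary 1.** *For binary submodular energies this variant solves the joint problem exactly.*

Each step is a joint problem for two labelings with modified unary potentials, which by [10] takes two calls of a MAP-solver. The corollary agrees with the closed form in [10], where the parameter values for $M-2$ labelings are a subset of those for $M$ labelings.

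**Tuning the Diversity Weight** In practice, the weight $\lambda$ in (2) is tuned separately from the one in (1). This does not improve the ratio $1/2$, even if the weight is chosen anew for each instance; see Example 2.

**Other Uses of a MAP-Solver** A *solver call* adds arbitrary unary potentials to $E$ and returns the lexicographically first minimizer with its value. We also count an evaluation of $E$ as a call. This model covers DivMBest with any schedule of weights, the parametric method of [10], and local search that replaces one labeling at a time.

**Theorem 4.** *Fix $M\ge2$ and $\varepsilon\in(0,1)$. Suppose that a randomized algorithm accesses a binary energy on $n$ nodes only through solver calls. Suppose also that, whenever $\mathrm{OPT}_M>0$, it returns with probability at least $1/2$ an $M$-tuple of gain larger than $\mathrm{OPT}_M/((1-\varepsilon)M)$. Then it makes $2^{\Omega(n)}$ calls in the worst case.*

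## 5 Worst-Case Instances

Fix a MAP-labeling $z^0$ and put $r(x)=d(x,z^0)$. Define the *overlap* $\delta(x,x')=r(x)+r(x')-d(x,x')\ge0$. The gain of an $N$-tuple equals
$$\sum_{i=1}^N\big[(N-1)r(x^i)-E(x^i)\big]-\sum_{i<j}\delta(x^i,x^j).\tag{7}$$

Our examples are built from $n$ *rival nodes* with labels $\{0,1,\dots\}$ and the energy
$$E(y)=\theta\sum_v[\![y_v\ne0]\!]+W\sum_{v<v'}[\![y_v\ne0]\!]\,[\![y_{v'}\ne0]\!],\tag{8}$$
where $[\![\cdot]\!]$ is the indicator of a condition and $\theta>0$. The constant $W$ is so large that DivMBest never chooses a labeling with two non-zero nodes. For $n=2$ the energy is submodular once the order of the labels is reversed in the first node. By (4), DivMBest returns the zero labeling in every step $j$ with $j-1<\theta$.

**Example 1** (Binary rivals). Let $L=\{0,1\}$ and $n\le M$, and let $\theta<N-1$ be non-integer. The first $\lceil\theta\rceil$ sequential labelings are zero. A joint tuple can contain all $n$ unit vectors, padded with zero labelings. By (7),
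$$\mathrm{SEQ}_N\le(N-\lceil\theta\rceil)(N-1-\theta),\qquad\mathrm{OPT}_M\ge n(M-1-\theta).\tag{9}$$

*(a)* Take $N=M$ and $\theta=M-\frac32$. Then $\mathrm{SEQ}_M\le\frac12$ and $\mathrm{OPT}_M\ge\frac n2$, so the ratio is at most $1/n$. For $n=2$ these bounds force equality in (5).

*(b)* Take $n=M$ and $N=M+h$ with $0\le h<M/4$. Put $k=\lfloor M/2\rfloor$ and $\theta=N-1-k+\varepsilon$. Then $\mathrm{SEQ}_N\le k^2$ and $\mathrm{OPT}_M\ge M(k-h-\varepsilon)$. Since
$$Mh\le\frac{M(M-1)}4<\frac{M^2-1}4\le k(M-k),$$
we have $k^2<M(k-h)$. Hence $\mathrm{SEQ}_N<\mathrm{OPT}_M$ for small $\varepsilon>0$. For $h=0$ the unit vectors have $D\sim M^2$ and $C\sim M^2/2$, while $\mathrm{SEQ}_M\le M^2/4$. This matches the constant $3/4$ in (6).

**Example 2** (Tuning does not help). Take Example 1(a) with $n=2$ and add two isolated binary nodes, in which label $1$ costs $M-\frac12$. Still $\mathrm{OPT}_M\ge1$. Run (2) with any weight $\lambda'$ and evaluate the result with $\lambda=1$.

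By (7), the two rivals contribute at most $1$ to the gain. An isolated node that takes label $1$ exactly $k$ times contributes $-k(k-\frac12)\le0$. The rivals contribute more than $\frac12$ only if at least two labelings are non-zero on them, which requires $\lambda'(M-2)\ge M-\frac32$. In that case $\lambda'(M-1)>M-\frac12$, so each isolated node takes label $1$ at least once and contributes at most $-\frac12$. The gain is therefore at most $\frac12$ for every $\lambda'$.

**Example 3** (Theorem 2 fails for three labels). Take (8) with $n=2$ and $L=\{0,1,2\}$. Let $M$ be divisible by $40$ and $\theta=9M/40$. Consider an $N$-tuple in which $k$ labelings have one non-zero node and the others are zero. Let $k_{vl}$ of them have label $l\ne0$ in node $v$, and put $k_v=k_{v1}+k_{v2}$. The total overlap is
$$\sum_v\binom{k_v}2+\sum_{v,l}\binom{k_{vl}}2\ge\tfrac38k^2-k,$$
with equality if all $k_{vl}=k/4$. So the gain is at most $k(N-\theta)-\frac38k^2$, with the same equality case.

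Taking $k=N=M$ gives $\mathrm{OPT}_M\ge\frac25M^2$. For $N\ge\theta$ the sequential tuple has $k\le N-\theta$, whence $\mathrm{SEQ}_N\le\frac58(N-\theta)^2$. Thus $\mathrm{SEQ}_N\ge\mathrm{OPT}_M$ requires $N\ge\theta+\frac45M=\frac{41}{40}M$.

## 6 Conclusion and Outlook

DivMBest approximates the joint problem within a factor independent of $M$ precisely for submodular families, and the factor is then $1/2$ unless the family is separable. One extra labeling removes the loss in the binary submodular case, and about $M/4$ extra labelings remove it in general. These statements concern the objective (1), not accuracy with respect to a ground truth.

Two quantities remain undetermined. One is the constant between $41/40$ and $5/4$ for multilabel submodular energies. The other is the true order of the term $O(\sqrt M)$ in Theorem 3.

---

# Supplementary Materials

Section 7 proves the guarantees for submodular energies. Section 8 proves the guarantees for arbitrary energies, completes the classification, and proves Theorem 4.

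## 7 Submodular Case

A tuple is *nested* if $x^1\le\dots\le x^M$ node-wise.

**Lemma 1** (see [9]). *For a submodular energy, some optimal tuple is nested.*

*Proof.* Replacing $(x^i,x^{i+1})$ by $(x^i\wedge x^{i+1},\,x^i\vee x^{i+1})$ does not increase $C$. It only permutes the labels within each node, so it preserves $D$. Applying it along the comparisons of bubble sort sorts all nodes simultaneously. □

### 7.1 The Ratio 1/2

Let $(x^i)$ be a nested optimal tuple. We split each of its labelings at the MAP-labeling $y^1$:
$$a^i=x^i\wedge y^1,\qquad b^i=x^i\vee y^1.$$
Submodularity and $E(y^1)=0$ give
$$E(a^i)+E(b^i)\le E(x^i).\tag{10}$$
For $i<j$ we have $a^i\le x^i\le x^j\le b^j$, and therefore
$$d(a^i,b^j)\ge d(x^i,x^j).\tag{11}$$

We substitute the upper parts into (4) in increasing order, and the lower parts in decreasing order:
$$u_j\ge\sum_{k=1}^{j-1}d(y^k,b^j)-E(b^j),\qquad u_{M+1-i}\ge\sum_{k=1}^{M-i}d(y^k,a^i)-E(a^i).$$
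Add these $2M$ inequalities. The distances in both groups can be indexed by the pairs $i<j$ through $k=j-i$. This yields
$$2\,\mathrm{SEQ}_M\ge\sum_{i<j}\big[d(y^{j-i},a^i)+d(y^{j-i},b^j)\big]-\sum_i\big[E(a^i)+E(b^i)\big].$$
By the triangle inequality, (11) and (10), the right-hand side is at least $D-C=\mathrm{OPT}_M$. □

The same proof works for every sum of node-wise metrics that satisfies (11), such as weighted Hamming and truncated linear distances.

### 7.2 Proofs of Theorem 2 and Corollary 1

Let $L=\{0,1\}$ and define
$$P(m)=\max_{x,x'}\big[m\,d(x,x')-E(x)-E(x')\big].$$
For a nested tuple and $i<j$ we have $d(x^i,x^j)=|x^j|-|x^i|$, where $|x|$ counts the ones. Hence
$$D=\sum_{i=1}^M(2i-M-1)|x^i|=\sum_{i\le M/2}(M+1-2i)\,d(x^i,x^{M+1-i}).$$
Group the energies into the same pairs. If $M$ is odd, drop the non-negative energy of the middle labeling. With Lemma 1 we get
$$\mathrm{OPT}_M\le P(M-1)+P(M-3)+\cdots,\tag{12}$$
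where only positive arguments are included.

Substitute two labelings attaining $P(m)$ into (4) for $j=m+1$ and add the results. The triangle inequality gives $2u_{m+1}\ge P(m)$. Therefore
$$2\,\mathrm{SEQ}_M\ge\sum_{m=1}^{M-1}P(m)\ge\mathrm{OPT}_M+\mathrm{OPT}_{M-1},$$
by (12) for $M$ and $M-1$. Example 1(a) attains equality. This proves Theorem 2.

By the triangle inequality, appending $x,x'$ to any $m$ labelings increases the gain by at least $(m+1)d(x,x')-E(x)-E(x')$. The best pair thus adds at least $P(m+1)$. Summing over $m=M-2,M-4,\dots$ gives the right-hand side of (12), which proves Corollary 1. □

## 8 General Case

### 8.1 The Ratio 1/M

Let $(x^i)$ be optimal. For every $y$ the triangle inequality gives $D\le(M-1)\sum_id(y,x^i)$. Substituting each $x^i$ into (4) for $j=M$, we obtain
$$M\,\mathrm{SEQ}_M\ge Mu_M\ge\sum_{k<M}\sum_id(y^k,x^i)-C\ge D-C.\qquad\square$$

### 8.2 Proof of Inequality (6)

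The proof combines two observations. The increments $u_j$ can grow only if the sequential labelings are spread out. Labelings that are spread out lie far from the centroid of $(x^i)$, and this makes the later increments larger.

For $D=0$ there is nothing to prove. Let $D>0$, and put $\rho=D/M^2$ and $\tau=MC/D\ge0$. Let $\phi(y)$ be the indicator vector of the node-label pairs of $y$, divided by $\sqrt2$. Then $d(x,y)=\|\phi(x)-\phi(y)\|^2$, and this is the only property of $d$ we need. For any vectors $p_1,\dots,p_w$ and $c$,
$$\sum_{k<j}\|p_k-p_j\|^2=w\sum_k\|p_k-c\|^2-\Big\|\sum_k(p_k-c)\Big\|^2.\tag{13}$$

Let $c$ be the centroid of $\phi(x^1),\dots,\phi(x^M)$, and let $q_k=\|\phi(y^k)-c\|^2$. Set $u_k=q_k=0$ for $k\le0$, and $Q_j=\sum_{k\le j}q_k$.

**Lemma 2.** *For all integers $j$,*
$$u_j\ge Q_{j-1}+\rho(j-1-\tau).$$

*Proof.* For $j\le0$ the right-hand side is negative. Let $j\ge1$. By (13), the mean of $\|\phi(x^i)-c\|^2$ over $i$ is $\rho$. Hence the mean of $d(y^k,x^i)$ over $i$ is $q_k+\rho$. The mean of $E(x^i)$ is $\rho\tau$. Substitute $y=x^i$ into (4) and average over $i$. □

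**Lemma 3.** *For all integers $i$ and $w\ge1$,*
$$\sum_{t=0}^{w-1}(u_{i+t}-u_i)\le w\sum_{t=0}^{w-1}q_{i+t}.$$

*Proof.* Let $1\le i\le j$. The labeling $y^j$ attains the maximum $u_j$ and is a candidate in the maximum $u_i$. Thus
$$u_j-u_i\le\sum_{k=i}^{j-1}d(y^k,y^j).$$
Sum over $j=i,\dots,i+w-1$ and apply (13).

Now let $i\le0$. If $i+w-1\le0$, both sides vanish. Otherwise the claim follows from the case already proved, applied to the shorter range $1,\dots,i+w-1$, because $u_i=u_1=0$. □

Fix $w\ge1$ and an integer $m$. Sum Lemma 3 over all $i\le m$; only finitely many terms are non-zero. The left-hand side telescopes, because $\sum_{i\le m}(u_{i+t}-u_i)=u_{m+1}+\dots+u_{m+t}$. With Lemma 2 we get
$$\sum_{t=1}^w(w-t)\,u_{m+t}\le w\sum_{t=1}^wQ_{m+t-1}\le w\sum_{t=1}^w\big[u_{m+t}-\rho(m+t-1-\tau)\big].$$
Write $s_+=\max(s,0)$. Rearranging and using $u_j\ge0$ gives
$$\sum_{t=1}^wt\,u_{m+t}\ge w^2\rho\Big(m+\frac{w-1}2-\tau\Big)_+.\tag{14}$$

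Now sum (14) over all $m\le N-w$. On the left only $u_j$ with $j\le N$ occur, each with coefficient at most $w(w+1)/2$. With $s=N-\tau-\frac{w+1}2$, the right-hand side is $w^2\rho\sum_{i\ge0}(s-i)_+\ge w^2\rho\,s_+^2/2$. Hence
$$\mathrm{SEQ}_N\ge\frac w{w+1}\,\rho\,s_+^2.$$

Apply the inequality $s_+^2\ge\kappa s-\kappa^2/4$ with $\kappa=M(w+1)/w$. Since $\rho M=D/M$ and $\rho M\tau=C$, we obtain
$$\mathrm{SEQ}_N\ge\frac DM\Big(N-\frac M4-\frac{w+1}2-\frac M{4w}\Big)-C.$$
For $w=\lceil\sqrt M\rceil$ we have $\frac{w+1}2+\frac M{4w}\le\sqrt M+1$, and (6) follows. □

### 8.3 Completing the Proofs of Theorems 1 and 3

**Separable families** Both problems split over the nodes. Consider a node with unary potential $\theta_v$, in which label $l$ is used $k_l$ times. Up to a constant, its contribution to (1) is
$$\sum_l\sum_{t=0}^{k_l-1}\big(\theta_v(l)+t\big).$$
Step (2) chooses a label minimizing $\theta_v(l)+k_l$ for the current counts. It thus collects the $M$ smallest of the numbers $\theta_v(l)+t$ with $l\in L$ and integer $t\ge0$, which is optimal.

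**Non-separable families** A function whose mixed differences all vanish is a sum of unary functions. So in some member of $\Gamma$ we can fix all arguments but two, such that the resulting function $f$ satisfies
$$\mu:=f(a,a')+f(b,b')-f(a,b')-f(b,a')\ne0$$
for some labels. After exchanging $a$ and $b$ if necessary, $\mu>0$.

Large unary potentials fix the other arguments and confine the two free ones to $\{a,b\}$ and $\{a',b'\}$. On these labels, $f(s,t)$ equals $\mu[\![s=b]\!][\![t=b']\!]$ up to unary terms. Rescaling and adding unary terms therefore realizes Example 1(a) with $n=2$. Thus $\alpha_M(\Gamma)\le1/2$. For submodular $\Gamma$, Section 7.1 gives equality.

**Non-submodular families** We imitate Example 1 with $n=M$. Care is needed because auxiliary nodes also contribute to the diversity.

Take $\Theta$, $a$ and $b$ from Fact 1, and let $A$ be the number of auxiliary variables. A small generic perturbation of the unary potentials makes the minimizing $z$ unique for every $(s,t)$ and preserves the strict inequality. Confine $s,t$ to $\{a,b\}$ by large unary potentials, and identify $a=0$, $b=1$. Then $f(s,t)=\mu st$ up to unary terms, with $\mu>0$. Adding unary terms gives two gadgets:

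- a NAND gadget with $f=\mu st$, minimal exactly when $(s,t)\ne(1,1)$;
- an XOR gadget with $f=\mu\left(st-\frac{s+t}2\right)$, minimal exactly when $s\ne t$.

Take $M$ hub nodes $h_1,\dots,h_M$ and join every two of them by a NAND gadget. Attach $R$ new nodes to each hub by XOR gadgets, with the hub as the first argument. Each gadget has its own auxiliary nodes. The sum $H$ of all gadgets has exactly $M+1$ minimizers: $z^0$, in which all hubs are $0$, and $z^i$ for $i=1,\dots,M$, in which $h_i$ is the only hub equal to $1$.

Passing from $z^0$ to $z^i$ changes only $h_i$, its attached nodes, and auxiliary nodes of gadgets that contain $h_i$. Consequently,
$$r_i:=d(z^i,z^0)=\beta R+O(1),\qquad\delta(z^i,z^j)\le2A\quad(i\ne j).$$
Here $\beta\ge1$ is the number of non-hub nodes that change in one XOR gadget, and $O(1)$ refers to $R\to\infty$.

For $\theta$ and $N$ as in Example 1, put
$$E(y)=W\big(H(y)-\min H\big)+\theta\sum_ir_i[\![y_{h_i}=1]\!].$$
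Choose $W$ so large that the first $N$ steps of DivMBest use only $z^0,\dots,z^M$. We have $E(z^0)=0$ and $E(z^i)=\theta r_i$, so the first $\lceil\theta\rceil$ steps return $z^0$. By (7),
$$\mathrm{SEQ}_N\le(N-\lceil\theta\rceil)(N-1-\theta)\,\beta R+O(1),\qquad\mathrm{OPT}_M\ge M(M-1-\theta)\,\beta R-O(1).$$
These are the bounds (9) for $n=M$, multiplied by $\beta R$, with bounded errors. Let $R\to\infty$.

The parameters of Example 1(a) give $\alpha_M(\Gamma)\le1/M$, and Section 8.1 gives equality. This completes Theorem 1.

The parameters of Example 1(b) give $\mathrm{SEQ}_N<\mathrm{OPT}_M$ for $M\le N<\frac54M$. Smaller $N$ are covered by monotonicity of $\mathrm{SEQ}_N$. This completes Theorem 3. □

### 8.4 Proof of Theorem 4

We identify binary labelings with subsets of $\mathcal V$. Let $m=\lfloor n/(M(M-1))\rfloor\ge2$. Choose disjoint *cells* $B_{ij}\subseteq\mathcal V$ of size $2m$, one for each unordered pair $\{i,j\}\subseteq\{1,\dots,M\}$.

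Call a set a *decoy* if, for some $i$, it contains more than half of each cell $B_{ij}$ with $j\ne i$. Any two decoys contain more than half of a common cell, so they intersect.

Split each cell $B_{ij}$ uniformly at random into two halves, one assigned to $i$ and one to $j$. Let $X_i$ be the union of the halves assigned to $i$. The sets $X_1,\dots,X_M$ are pairwise disjoint, and none of them is a decoy. Define
$$E(S)=(M-1)|S|-\pi(S),\qquad\pi(S)=\begin{cases}1,&\text{if $S$ is a decoy,}\\1-\varepsilon,&\text{if }S\in\{X_1,\dots,X_M\},\\0,&\text{otherwise.}\end{cases}$$
Let $E_0\ge E$ be the energy obtained by setting $\pi(X_i)=0$. It does not depend on the random split.

The MAP-labeling of $E$ is $\emptyset$. By (7), the gain of $(S_1,\dots,S_M)$ is
$$\sum_i\pi(S_i)-2\sum_{i<j}|S_i\cap S_j|.$$
Hence $\mathrm{OPT}_M\ge(1-\varepsilon)M$. A tuple that contains $k$ decoys and no $X_i$ has gain at most $k-k(k-1)\le1$. A successful algorithm must therefore output some $X_i$.

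Consider a fixed solver call. It minimizes $\sum_{v\in S}\gamma_v-\pi(S)$ for some $\gamma\in\mathbb R^{\mathcal V}$. If no $X_i$ is a minimizer, then $E$ and $E_0$ give the same answer. Suppose that $X_i$ is a minimizer, and put $T=\{v:\gamma_v\ge\varepsilon/M\}$. Then the following two statements hold.

1. *There is $j\ne i$ with $B_{ij}\setminus X_i\subseteq T$.* Otherwise, add to $X_i$ one node outside $X_i\cup T$ from each of these $M-1$ cells. The result is a decoy. The linear term grows by less than $\varepsilon$ and $\pi$ grows by $\varepsilon$, which contradicts minimality.
2. *We have $|X_i\cap T|\le M/\varepsilon$.* Otherwise, removing $X_i\cap T$ decreases the linear term by more than $1$ and decreases $\pi$ by less than $1$.

So, for some ordered pair $(i,j)$, the random half $B_{ij}\setminus X_i$ arises from the fixed set $B_{ij}\cap T$ by deleting at most $M/\varepsilon$ nodes. This has probability at most
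$$p=\frac{M^2\,(2m+1)^{M/\varepsilon}}{\binom{2m}m}=2^{-\Omega(n)}.$$
The same $p$ bounds the probability that a fixed set equals one of the $X_i$.

Suppose that the algorithm makes at most $K$ calls. Fix its random bits and run it on $E_0$. This determines its calls and its $M$ output sets independently of the split. With probability at least $1-(K+M)p$, all these calls have the same answers on $E$ and no output set is an $X_i$. In that event the algorithm behaves identically on $E$ and fails. Averaging over the random bits, there is a split for which the success probability is at most $(K+M)p$. Hence $K\ge\frac1{2p}-M=2^{\Omega(n)}$. □

## References

[1] D. Batra, P. Yadollahpour, A. Guzman-Rivera, G. Shakhnarovich. Diverse M-best solutions in Markov random fields. *ECCV*, 2012.

[2] B. Birnbaum, K. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *Algorithmica*, 2009.

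[3] A. Borodin, H. C. Lee, Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. *PODS*, 2012.

[4] A. Cevallos, F. Eisenbrand, R. Zenklusen. Local search for max-sum diversification. arXiv:1607.04557.

[5] M. de Berg, A. López Martínez, F. Spieksma. Finding diverse solutions in combinatorial problems with a distributive lattice structure. arXiv:2504.02369.

[6] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. *ICML*, 2019.

[7] Y. Iwamasa, T. Matsuda, S. Morihira, H. Sumita. A general framework for finding diverse solutions via network flow and its applications. arXiv:2504.17633.

[8] A. Kirillov, B. Savchynskyy, D. Schlesinger, D. Vetrov, C. Rother. Inferring M-best diverse labelings in a single one. *ICCV*, 2015.

[9] A. Kirillov, D. Schlesinger, D. Vetrov, C. Rother, B. Savchynskyy. M-best-diverse labelings for submodular energies and beyond. *NIPS*, 2015.

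[10] A. Kirillov, A. Shekhovtsov, C. Rother, B. Savchynskyy. Joint M-best-diverse labelings as a parametric submodular minimization. arXiv:1606.07015.

[11] V. Kolmogorov, J. Thapper, S. Živný. The power of linear programming for general-valued CSPs. *SIAM J. Comput.*, 2015.

[12] V. Kolmogorov, S. Živný. The complexity of conservative valued CSPs. *J. ACM*, 2013. Numbering follows arXiv:1110.2809.

[13] E. Ozkan, G. Roig, O. Goksel, X. Boix. Herding generalizes diverse M-best solutions. arXiv:1611.04353.

[14] A. Prasad, S. Jegelka, D. Batra. Submodular meets structured: finding diverse subsets in exponentially-large structured item sets. arXiv:1411.1752.

[15] S. S. Ravi, D. J. Rosenkrantz, G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 1994.

[16] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
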